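# A CONVERSE OF LYAPUNOV'S THEOREM FOR ANALYTIC *n*-SET FUNCTIONS AND THE EXISTENCE OF EFFICIENT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

Consider an *n*-set function having an analytic extension to $[0,1]$-valued functions which is weak\* continuous together with its first two derivatives. It is shown that the function attains its extrema under finitely many linear constraints on every atomless sub-σ-algebra if and only if its second derivative has finite rank. Equivalently, the level sets of the extension are unions of flats of bounded finite codimension. A necessary and sufficient condition for the existence of efficient solutions of the corresponding vector problems is deduced.

## 1. INTRODUCTION AND PRELIMINARIES

In this paper, we ask which nonlinear *n*-set functions always possess optimal sets. The theory begun by Morris [14] and Corley [4] provides optimality conditions and dual problems, but its strong duality theorems start from a solution whose existence is assumed. This is also the case in the work of Bhatia and Kumar [2] on pseudolinear *n*-set programs. Their characterization of pseudolinearity, modelled on that of Chew and Choo [3], describes each level set by one linear equation. Lyapunov's theorem [11, 12] applies to sets of that kind, which suggests a mechanism for existence.

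We prove that this mechanism, with finitely many equations allowed, is the only one. For analytic functions (Definition 1.2), solvability of all linearly constrained minimum and maximum problems on all atomless subalgebras is equivalent to constancy along flats of bounded codimension, and to finite rank of the second derivative (Theorem 2.1). When the rank is infinite, existence fails with three linear constraints, after the σ-algebra has been coarsened on a set of arbitrarily small measure. Neither analyticity nor the passage to subalgebras can be omitted (Remarks 2.1 and 2.2). Section 3 treats multiobjective and fractional programs.

The earlier existence results known to us give sufficient conditions. Continuous functions of finitely many integrals are covered by Lyapunov's theorem; see Dorosiewicz [5] for set programs that reduce to Euclidean ones. Concave functions are covered by Bauer's principle [1]. Second order arguments prove existence in particular control problems, as in Mazari and Privat [13]. Converses of Lyapunov's theorem, due to Kingman and Robertson [9], Knowles [10] and Khan and Sagara [8], concern *additive* set functions with values in infinite dimensional spaces. We know of no earlier converse for nonlinear real-valued set functions.

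Let $(X,A,\mu)$ be a finite atomless measure space with separable $L_1$. We regard $S=(S_1,\dots,S_n)\in A^n$ as a subset of the disjoint union $\Omega$ of $n$ copies of $X$, whose measure is again written $\mu$. Null sets are ignored. Thus $A^n$ is the σ-algebra of $\Omega$, and it is complete in the metric $\mu(R\,\Delta\,S)$. The spaces $L_1$ and $L_\infty$ are taken over $\Omega$, with $\langle f,u\rangle=\int fu\,d\mu$ and $\|\cdot\|=\|\cdot\|_\infty$. Put
$$K=\{u\in L_\infty:0\le u\le1\},\qquad B=\{h\in L_\infty:\|h\|\le 1\}.$$
These sets are compact and metrizable in the weak\* topology, and on them $L_1$-convergence implies weak\* convergence. We identify $S$ with its characteristic function $I_S\in K$. A *linear* function is a map $L(u)=(\langle f_1,u\rangle,\dots,\langle f_q,u\rangle)$ with $f_i\in L_1$.

*Definition* 1.1 — A *subalgebra* is a sub-σ-algebra $\mathcal B$ of $A^n$ on which $\mu$ is atomless. It is an *ε-subalgebra* if it contains all sets disjoint from some set of measure less than $\varepsilon$. A *section* of $\mathcal B$ with $q$ constraints is a non-empty family
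$$\alpha=\{S\in\mathcal B:L(S)=c\},$$
where $L$ is linear with values in $\mathbb R^q$. Its *relaxation* is the weak\* compact convex set $\bar\alpha$ of all $\mathcal B$-measurable $u\in K$ with $L(u)=c$.

*Lemma* 1.1 (Lyapunov [12]; see [11]) — If $\mathcal B$ is a subalgebra, $u\in K$ is $\mathcal B$-measurable and $L$ is linear, then $L(S)=L(u)$ for some $S\in\mathcal B$.

By adjoining components to $L$, we may take $I_S$ in any prescribed weak\* neighbourhood of $u$, and $S\subset D$ if $u$ vanishes off $D$. In particular, $\alpha$ is weak\* dense in $\bar\alpha$. It also follows that sections are convex subfamilies in the sense used in [2].

*Definition* 1.2 — A function $F:A^n\to\mathbb R$ is *smooth* if, for some $\delta>0$, it has an extension to
$$U=\{u\in L_\infty:\|u-\tfrac12\|<\tfrac12+\delta\},$$
again written $F$, such that

(i) $F$ is of class $C^2$ on the intersection of $U$ with each finite dimensional affine subspace;

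(ii) $F(u)$ and the directional derivatives $F'(u)h$ and $F''(u)(h,g)$ are weak\* continuous on $U$, $U\times B$ and $U\times B\times B$, respectively.

It is *analytic* if, in addition, the restrictions in (i) are real analytic.

By density, $F$, $F'$ and $F''$ are determined on $K$ by the values of $F$ on sets. By (ii), $F'(u)\in L_1$. Taking limits along Morris sequences shows that $F'(I_S)$ is the derivative of [4, 14] whenever the latter exists.

Every *polynomial*
$$\varphi(S)=c_0+\sum_{j=1}^{e}\int_{S^j}\kappa_j\,d\mu^j,\qquad \kappa_j\in L_1(\Omega^j),$$
is analytic, since $\kappa_j$ is an $L_1$-limit of finite sums of products. So is a quotient of polynomials whose denominator has positive infimum. A $C^2$ function of finitely many smooth functions is smooth.

*Definition* 1.3 — Let $F$ be smooth and $D\in A^n$. We write $\operatorname{ind}_+(u;D)$ for the supremum of the dimensions of the spaces of bounded functions vanishing off $D$ on which $F''(u)$ is positive definite. The *positive index* is $\operatorname{ind}_+(u)=\operatorname{ind}_+(u;\Omega)$. The *negative index* is the positive index of $-F$, and the *rank* is the sum of the two indices.

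The rank is the codimension of the radical $\{h:F''(u)(h,\cdot)=0\}$. It is at least $r$ exactly when some $r\times r$ minor $\det[F''(u)(g_i,h_j)]$ is non-zero. The rank and both indices are weak\* lower semicontinuous in $u$ and subadditive in $F$.

For a vector $F=(F_1,\dots,F_k)$ of smooth functions, $\operatorname{ind}_+$ is defined by requiring all the $F_i''(u)$ to be positive definite on the same space. Inequalities involving vectors, strict or not, are understood to hold in every component.

## 2. *n*-SET FUNCTIONS OF FINITE RANK

*Definition* 2.1 — A smooth *n*-set function is *of finite rank* if its rank is bounded on $K$.

**Theorem 2.1** — For an analytic function $F:A^n\to\mathbb R$, the following statements are equivalent:

(a) The set $\{(F(S),L(S)):S\in\mathcal B\}$ is compact for every subalgebra $\mathcal B$ and every linear $L$.

(b) For some $\varepsilon>0$, $F$ attains its minimum and its maximum on every section with three constraints of every ε-subalgebra.

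(c) $F$ is of finite rank.

(d) $F''(I_S)$ has finite rank for each $S\in A^n$.

(e) There is an integer $m$ such that each $u\in K$ admits a linear function $L_u$ with values in $\mathbb R^m$ satisfying
$$L_u(v)=L_u(u)\ \Rightarrow\ F(v)=F(u)\qquad\text{for all }v\in K.$$

The proof rests on an existence theorem and a non-existence theorem, neither of which requires analyticity. The first combines an extreme point argument in the manner of [11] with Aleksandrov's contact set argument [6, Chapter 9].

**Theorem 2.2** (*Existence*) — Let $F:A^n\to\mathbb R$ be smooth, with positive index at most $m<\infty$ on $K$. Then, for every section $\alpha$, the minimum of $F$ over $\bar\alpha$ is attained at a member of $\alpha$.

PROOF : Let $\{f_j\}$ be dense in the unit ball of $L_1$, and put $Q(u)=\sum_j2^{-j}\langle f_j,u\rangle^2$. This form is positive definite and weak\* continuous on $K$. In the compact set of minimizers of $F$ on $\bar\alpha$, choose $u$ with $Q(u)$ largest.

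Suppose that $u$ is not a characteristic function. Then $D=\{\eta\le u\le1-\eta\}\in\mathcal B$ has positive measure for some $\eta>0$. The bounded $\mathcal B$-measurable functions vanishing off $D$ form an infinite dimensional space. It has a subspace $V$ of dimension $m+1$ on which $L$ and $Q'(u)$ vanish. For $h\in V$ with $0<\|h\|\le\eta$,
$$u+h\in\bar\alpha,\qquad Q(u+h)=Q(u)+Q(h)>Q(u).$$
Hence $F(u+h)>F(u)$.

Identify $V$ with $\mathbb R^{m+1}$, and consider $\psi(h)=F(u+h)$ on a small closed ball about $0$. On the boundary, $\psi>\psi(0)$. For every sufficiently small $p$, therefore, $\psi(h)-p\cdot h$ has its minimum at an interior point $h_p$. There $\nabla\psi(h_p)=p$, and the Hessian is positive semidefinite. By Sard's theorem we may take $p$ to be a regular value of the $C^1$ map $\nabla\psi$. Then $F''(u+h_p)$ is positive definite on $V$, a contradiction. ∎

*Corollary* 2.1 — If $F_1,\dots,F_k$ are smooth and of finite rank, then $F=(F_1,\dots,F_k)$ satisfies $F(\alpha)=F(\bar\alpha)$ for every section $\alpha$. In particular, $F(\alpha)$ is compact.

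PROOF : Let $y\in F(\bar\alpha)$ and $G=\sum_i(F_i-y_i)^2$. Then
$$G''=2\sum_i\big[(F_i-y_i)F_i''+F_i'\otimes F_i'\big]$$
has bounded rank. The minimum of $G$ on $\bar\alpha$ is $0$, and Theorem 2.2 shows that it is attained in $\alpha$. ∎

In the next two lemmas, $F$ is a vector of smooth functions.

*Lemma* 2.1 — (i) The set of pairs $(u,D)$ with $\operatorname{ind}_+(u;D)\ge r$ is open in $K\times A^n$, where $K$ has the weak\* topology.

(ii) If $\operatorname{ind}_+(u;D)\ge r$, then $u$ has a weak\* neighbourhood $N$ in $K$ with the following property. For each $\eta\in(0,1)$, whenever $I_T$ is sufficiently weak\* close to $\eta I_D$, we have $\operatorname{ind}_+(v;T)\ge r$ for all $v\in N$.

PROOF : Choose $g_1,\dots,g_r\in B$, vanishing off $D$, such that the matrices
$$M_l(v,w)=[F_l''(v)(g_iw,g_jw)]_{i,j},\qquad l=1,\dots,k,$$
are positive definite at $(u,I_D)$. They are weak\* continuous on $K\times K$, and their positive definiteness at $(v,I_T)$ implies $\operatorname{ind}_+(v;T)\ge r$. This proves (i).

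Let $N$ be a compact neighbourhood of $u$ on which all $M_l(\cdot,I_D)$ are positive definite. Since $M_l(v,\eta I_D)=\eta^2M_l(v,I_D)$, uniform continuity gives (ii). ∎

*Lemma* 2.2 — Suppose that $\operatorname{ind}_+(u;D)=\infty$. Then the sets $R$ with
$$\operatorname{ind}_+(u;R)=\operatorname{ind}_+(u;D\setminus R)=\infty$$
are dense in $\mathcal H(D)=\{R\subset D:\mu(R)=\mu(D)/2\}$.

PROOF : The space $\mathcal H(D)$ is complete. For each $r$, the sets $R$ for which both indices are at least $r$ form an open subfamily, by Lemma 2.1(i). By Baire's theorem it suffices to show that this subfamily is dense.

Let $R\in\mathcal H(D)$ and $0<\eta<1/2$. Apply Lemma 1.1 to $2\eta I_D$, and then to one half of the resulting characteristic function. We obtain disjoint $T_1,T_2\subset D$, with each $I_{T_i}$ as weak\* close to $\eta I_D$ as we wish, such that
$$\mu(T_i\cap R)=\mu(T_i\setminus R)=\eta\mu(D)/2.$$
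The set $R'=(R\cup T_1)\setminus T_2$ belongs to $\mathcal H(D)$ and is at distance $\eta\mu(D)$ from $R$. Since $T_1\subset R'$ and $T_2\subset D\setminus R'$, Lemma 2.1(ii) completes the proof. ∎

Let $\mathcal M$ be the set of *midpoints* $(I_R+I_S)/2$, that is, of measurable functions with values in $\{0,\frac12,1\}$. It is complete in the $L_1$ metric. The set $E(u)=\{u=\frac12\}$ depends continuously on $u\in\mathcal M$.

The next proof builds a Haar system one function at a time, as is customary for narrow operators [15]. Its main point is that a function with values $\pm1$ can be weak\* close to a very small multiple of a direction of positive curvature. Second order information at one point then controls $F$ on an entire section.

**Theorem 2.3** (*Non-existence*) — Let $F=(F_1,\dots,F_k)$ be smooth. Let $O\subset\mathcal M$ be non-empty and open, and suppose that the points with $\operatorname{ind}_+\ge r$ are dense in $O$ for every $r$. Then there exist $u\in O$, a subalgebra containing all sets disjoint from $E(u)$, and a section $\alpha$ of it with $k+2$ constraints, such that
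$$u\in\bar\alpha\quad\text{and}\quad F(S)>F(u)\ \text{ for all }S\in\alpha. \tag{2.1}$$

PROOF : *Step 1: the point $u$.* By Lemma 2.1(i), the set
$$O_r=\{u\in O:\operatorname{ind}_+(u;E(u))\ge r\}$$
is open. To see that it is dense in $O$, take $v\in O$ with $\operatorname{ind}_+(v)\ge r$, and let $N$ be given by Lemma 2.1(ii) with $D=\Omega$. For small $\eta$, every midpoint differing from $v$ on a set of measure at most $\eta\mu(\Omega)$ lies in $N\cap O$. Choose $T$ of measure $\eta\mu(\Omega)$ with $I_T$ sufficiently weak\* close to the constant $\eta$. Changing $v$ to $\frac12$ on $T$ produces a point of $O_r$ close to $v$.

By Baire's theorem there is $u\in O$ with $\operatorname{ind}_+(u;E)=\infty$, where $E=E(u)$. Put
$$\Phi(w)=F(u+w)-F(u)-F'(u)w.$$

*Step 2: the inductive conditions.* We construct finite partitions $P_0=\{E\},P_1,\dots$ of $E$, each obtained from its predecessor by bisecting a cell of largest measure. Let $V_j$ consist of the functions which vanish off $E$, are constant on the cells of $P_j$, and have integral zero. Let $C_j=\{w\in V_j:\|w\|\le\frac12\}$, and let $\pi_j$ denote averaging over the cells of $P_j$.

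We also choose numbers $\gamma_1,\gamma_2,\ldots>0$, so that for every $j$:

(A) $\operatorname{ind}_+(u;D)=\infty$ for each cell $D$ of $P_j$;

(B) each $F_l''(u)$ is positive definite on $V_j$, and $\Phi>0$ on $C_j\setminus\{0\}$;

(C) $\Phi(w)>\gamma_i$ whenever $1\le i\le j$, $w\in C_j$ and $\|\pi_iw\|\ge2^{-i}$.

These hold for $j=0$, because $V_0=\{0\}$.

*Step 3: the induction.* Assume (A)–(C) for $j$, and let $D$ be a largest cell. Write $v_D$ for the value of $v\in V_j$ on $D$, and put
$$Z=\{(v,a)\in C_j\times\mathbb R:|v_D|+|a|\le\tfrac12\}.$$
This is a finite dimensional compact convex set. For $h$ in $B_D=\{h\in B:h=0\text{ off }D\}$ and $(v,a)\in Z$, we have $u+v+ah\in K$. Define
$$\phi_h(v,a)=\Phi(v+ah).$$
This function and its gradient vanish at the origin. Its values and Hessians are jointly continuous on $B_D\times Z$, where $B_D$ has the weak\* topology.

Let $\mathcal G$ be the set of $h\in B_D$ such that

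(i) each component of $\phi_h$ has positive definite Hessian at the origin;

(ii) $\phi_h>0$ on $Z\setminus\{0\}$;

(iii) $\phi_h(v,a)>\gamma_i$ whenever $1\le i\le j$, $(v,a)\in Z$ and $\|\pi_iv\|\ge2^{-i}$.

The set $\mathcal G$ is weak\* open in $B_D$. Indeed, let $h_0\in\mathcal G$. For all $h$ near $h_0$, the Hessians are positive definite on a fixed ball about the origin. Taylor's formula gives (ii) in that ball. The rest of (ii), and (iii), are finitely many strict inequalities on compact sets, so they persist near $h_0$.

By (A), there is $g\in B_D$ with
$$\int g\,d\mu=0,\qquad F''(u)(g,v)=0\ \ (v\in V_j),\qquad F''(u)(g,g)>0,$$
since only finitely many linear conditions are imposed. We claim that $\theta g\in\mathcal G$ for small $\theta>0$. Note that $\phi_{\theta g}(v,a)=\phi_g(v,\theta a)$.

Condition (i) follows from (B) and the choice of $g$. Hence there is $\rho>0$ such that $\phi_g(v,a)>0$ for $(v,a)\in Z\setminus\{0\}$ with $\|v\|\le\rho$ and $|a|\le\rho$. For small $\theta$ this gives (ii) at the points with $\|v\|\le\rho$. As $\theta\to0$, we have $\phi_g(v,\theta a)\to\Phi(v)$ uniformly on $Z$. Thus (B) gives (ii) on the compact set where $\|v\|\ge\rho$, and (C) gives (iii). This proves the claim.

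The function $(I_D+\theta g)/2\in K$ has integral $\mu(D)/2$. By Lemma 1.1 it is a weak\* limit of members of $\mathcal H(D)$. Therefore
$$\{R\in\mathcal H(D):2I_R-I_D\in\mathcal G\}$$
is non-empty and open. By Lemma 2.2 it contains a set $R$ such that $R$ and $D\setminus R$ both satisfy (A). Split $D$ into these two cells, and put $h=2I_R-I_D$.

The map $(v,a)\mapsto v+ah$ is an isomorphism of $V_j\times\mathbb R$ onto $V_{j+1}$ which carries $Z$ onto $C_{j+1}$. Also $\pi_ih=0$ for $i\le j$. So (i)–(iii) give (B) at stage $j+1$, and (C) for $i\le j$. To complete (C), choose $\gamma_{j+1}>0$ below the minimum of every component of $\Phi$ on $\{w\in C_{j+1}:\|w\|\ge2^{-j-1}\}$.

*Step 4: the section.* Let $\mathcal B$ be generated by all the cells and all the sets disjoint from $E$. The largest measure of a cell of $P_j$ tends to zero, so $\mathcal B$ is atomless. Let $\alpha$ consist of the sets $S\in\mathcal B$ with
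$$\langle 2u-1,I_S-u\rangle=0,\qquad\langle I_E,I_S-u\rangle=0,\qquad F'(u)(I_S-u)=0. \tag{2.2}$$
Since $u$ is $\mathcal B$-measurable, $\alpha$ is non-empty and $u\in\bar\alpha$.

Let $S\in\alpha$ and $w=I_S-u$. The first equation in (2.2) forces $w=0$ off $E$. The second gives $\int w\,d\mu=0$, and $|w|=\frac12$ on $E$. Hence $\pi_jw\in C_j$. By martingale convergence, $\pi_jw\to w$ in $L_1$, so $\|\pi_iw\|\ge2^{-i}$ for some $i\ge1$. The third equation and (C) now give
$$F(S)-F(u)=\Phi(w)=\lim_{j\to\infty}\Phi(\pi_jw)\ge\gamma_i>0.\qquad∎$$

We now turn to analytic functions.

*Lemma* 2.3 — If an analytic function has rank at most $r$ on a non-empty open subset of $\mathcal M$, or of $A^n$, then it has rank at most $r$ throughout $U$.

PROOF : Let $u_0$ belong to the open subset, and let $\eta>0$ be small. Choose $T_j$ with $\mu(T_j)=\eta\mu(\Omega)$ and $I_{T_j}\to\eta$ weak\*. For every $R\in A^n$, the functions $u_0(1-I_{T_j})+I_RI_{T_j}$ lie in the open subset and converge weak\* to $(1-\eta)u_0+\eta I_R$. By lower semicontinuity and density, the rank is at most $r$ on $(1-\eta)u_0+\eta K$.

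This set has non-empty interior in the norm of $L_\infty$. Every minor of order $r+1$ vanishes there and is analytic along lines in the convex set $U$. Hence it vanishes on $U$. ∎

*Corollary* 2.2 — Let $F_1,\dots,F_k$ be analytic, none of them of finite rank, and let $\varepsilon>0$. Then there are signs $\sigma_i=\pm1$, a section $\alpha$ with $k+2$ constraints of an ε-subalgebra, and $u\in\bar\alpha$, such that
$$\sigma_iF_i(S)>\sigma_iF_i(u)\qquad(S\in\alpha,\ i=1,\dots,k).$$
Moreover, each $\sigma_iF_i$ has unbounded positive index on $K$.

PROOF : By Lemma 2.3 and Baire's theorem, the points $v$ at which every $F_i''(v)$ has infinite rank are dense in $\mathcal M$. Fix such a point. None of the forms $F_i''(v)(g,g)$ vanishes identically on a subspace of finite codimension. Their product therefore does not vanish identically on such a subspace either.

We can thus choose successively $g_1,g_2,\dots$, mutually orthogonal for all the forms, with $F_i''(v)(g_j,g_j)\ne0$ for all $i,j$. Infinitely many $g_j$ give the same pattern of signs $\sigma$. For that pattern, $(\sigma_1F_1,\dots,\sigma_kF_k)$ has infinite positive index at $v$.

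There are only finitely many patterns. For one of them, the points of infinite positive index are dense in a non-empty open subset of $\{v\in\mathcal M:\mu(E(v))<\varepsilon\}$. Apply Theorem 2.3. ∎

The next lemma is a form of the classical ruling lemma for degenerate Hessians; see Hartman and Nirenberg [7].

*Lemma* 2.4 — Let $F$ be analytic, with maximal rank $r<\infty$ on $U$, and let the rank at $u\in U$ be $r$. Then $F$ is constant on $(u+N_u)\cap U$, where
$$N_u=\{h:F'(u)h=0,\ F''(u)(h,\cdot)=0\}$$
is a weak\* closed subspace of codimension at most $r+1$.

PROOF : Only the constancy needs proof. Let $h\in N_u$, and let $W\cong\mathbb R^r$ be a complement of the radical of $F''(u)$. Put $\psi(x,t)=F(u+x+th)$ for $x\in W$. Near the origin, $\psi_{xx}$ is invertible and the full Hessian has rank $r$. Hence
$$\psi_{tt}=\psi_{tx}\psi_{xx}^{-1}\psi_{xt}. \tag{2.3}$$

Let $p_0=\psi_x(0,0)$. Solve $\psi_x(x,t)=p$ for $x=x(p,t)$ near $(p_0,0)$, and put
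$$G(p,t)=\psi(x(p,t),t)-p\cdot x(p,t).$$
Then $G_p=-x$ and $G_t=\psi_t$, while (2.3) gives $G_{tt}=0$. So $G$, and with it $x$, is affine in $t$.

Since $\psi_{xt}(0,0)=0$ and $\psi_t(0,0)=0$, both $x_t$ and $G_t$ vanish at $(p_0,0)$. For small $t$, therefore, $x(p_0,t)=0$ and $F(u+th)=G(p_0,t)=F(u)$. Analytic continuation in $t$ completes the proof. ∎

PROOF OF THEOREM 2.1 : (c) ⇒ (a) : Linear functions have rank zero. Apply Corollary 2.1 to $(F,L)$ with $\alpha=\mathcal B$.

(a) ⇒ (b) : The set $F(\alpha)$ is a slice of the compact set in (a).

(b) ⇒ (c) : If (c) fails, apply Corollary 2.2 with $k=1$. Since $\alpha$ is dense in $\bar\alpha$, the infimum of $\sigma_1F$ on $\alpha$ is $\sigma_1F(u)$, and it is not attained.

(c) ⇔ (d) : Clearly (c) implies (d). Under (d), the closed families $\{S:\operatorname{rank}F''(I_S)\le r\}$ cover $A^n$. One of them has an interior point, and Lemma 2.3 gives (c).

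(e) ⇒ (c) : If $u$ is in the norm interior of $K$, then $F''(u)(h,h)=0$ for $h\in\ker L_u$. Both indices at $u$ are therefore at most $m$. By lower semicontinuity, the rank is at most $2m$ on $K$.

(c) ⇒ (e) : By Lemma 2.3, the rank has a finite maximum $r$ on $U$. Let $u\in K$, and join it by a segment to a point of rank $r$. A minor which is non-zero at that point has only isolated zeros on the segment. So there are points $u_j$ of rank $r$ with $\|u_j-u\|\to0$.

After passing to a subsequence, the weak\* compact sets $N_{u_j}\cap B$ converge, in the Hausdorff metric of the compact metrizable space $B$, to a compact convex symmetric set $\Gamma$. Lemma 2.4 and weak\* continuity give
$$F(u+th)=F(u)\qquad(h\in\Gamma,\ |t|<\delta). \tag{2.4}$$

Let $N=\bigcup_{t>0}t\Gamma$, a linear subspace. Any subspace of dimension $r+2$ contains a unit vector of each $N_{u_j}$, and a norm limit point of these vectors lies in $\Gamma$. Hence $N$ has codimension at most $r+1$.

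We show that $N$ is weak\* closed. Let $W$ be an algebraic complement of $N$. The set $\Gamma+(W\cap B)$ is weak\* compact, convex, symmetric and absorbing. By Baire's theorem it contains $\rho B$ for some $\rho>0$. Consequently $N\cap\rho B=\Gamma\cap\rho B$ is weak\* compact, and the Krein–Šmulian theorem applies.

Thus $N=\ker L_u$ for a linear $L_u$ with values in $\mathbb R^{r+1}$. If $v\in K$ and $v-u\in N$, then $F(u+t(v-u))$ is constant near $t=0$ by (2.4). By analyticity it is constant on $[0,1]$. ∎

In particular, the analytic functions satisfying (a) form an algebra, as is clear from (c).

*Remark* 2.1 : Subalgebras cannot be omitted from Theorem 2.1. Let $F(S_1,S_2)=\int_{S_1\times S_2}\kappa\,d\mu^2$, where the kernel $\kappa$ has infinite rank. Applying Lyapunov's theorem to the two variables in turn shows that $(F,L)$ has the same compact range on $A^2$ as on $K$, for every linear $L$. Nevertheless, (c) fails.

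*Remark* 2.2 : Analyticity cannot be replaced by smoothness. Let $x_j=\langle f_j,u-\frac12\rangle$, with $f_j$ as in Theorem 2.2. Let $\chi\ge0$ be a $C^\infty$ function supported in $[-1,1]$ with $\chi(0)=1$. If $\varepsilon_j>0$ decreases fast enough, then
$$F(u)=\sum_j\varepsilon_jx_j^4\prod_{i<j}\chi(jx_i)$$
is smooth. The sum is locally finite away from $u=\frac12$, and $F''(\frac12)=0$. So (d) holds. But the first non-zero $x_j$ contributes a positive term, so $F$ vanishes only at $\frac12$ and has no minimum on $A^n$.

*Example* 2.1 — A function of finite rank need not depend on finitely many integrals. Take $\Omega=[0,1]$ and $\delta=1/10$, and let $F(u)$ be the root $t\in(-1,2)$ of
$$t-\int_0^1u(x)e^{-tx}\,dx=0.$$
For $u\in U$, the left side has positive $t$-derivative on $[-1,2]$ and changes sign there. Implicit differentiation shows that $F$ is analytic and that $F'(u)$ is a positive multiple of $e^{-F(u)x}$. Moreover, $F(v)-F(u)$ has the sign of $F'(u)(v-u)$.

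Thus $F$ is pseudolinear and satisfies (e) with $m=1$. If $F$ were a function of some linear $L$ on sets, the same would hold on $K$ by Lemma 1.1, and its derivatives would span a finite dimensional space. They do not.

## 3. OPTIMIZATION PROBLEMS AND THE EXISTENCE OF EFFICIENT SOLUTIONS

We apply these results to the problem studied in [2], with a section $\alpha$ as the underlying family:

(P) Minimize $[F_1(S),\dots,F_k(S)]$

subject to $H_j(S)\le0,\ j=1,\dots,m,\quad S\in\alpha$.

The objectives may be ratios $\varphi_i/\tau_i$.

*Definition* 3.1 — A feasible $S^*$ is *efficient* if no feasible $S$ satisfies $F(S)\le F(S^*)$ and $F(S)\ne F(S^*)$.

As in [2], a smooth scalar function $F$ is *pseudoconvex* if $F(R)<F(S)$ implies $F'(I_S)(I_R-I_S)<0$ for all $R,S\in A^n$. It is *pseudoconcave* if $-F$ is pseudoconvex, and *pseudolinear* if it is both. The following bound is familiar for point functions.

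*Lemma* 3.1 — A smooth pseudoconvex function has negative index at most $1$ on $K$. Hence a smooth pseudolinear function has rank at most $2$ there.

PROOF : By density and continuity,
$$F(v)<F(u)\ \Rightarrow\ F'(u)(v-u)\le0\qquad(u,v\in K). \tag{3.1}$$
If the negative index exceeds $1$ somewhere, it does so at a point $u$ in the norm interior of $K$. Choose $h$ with $F'(u)h=0$ and $F''(u)(h,h)<0$, and put $\psi(t)=F(u+th)$. Take $t_2>0$ small, and then $t_1<0$ so close to $0$ that $\psi(t_2)<\psi(t_1)$ and $\psi'(t_1)>0$. This contradicts (3.1). ∎

**Theorem 3.1** (*Existence of efficient solutions*) — Let every $F_i$ and $H_j$ be smooth, with positive index bounded on $K$. This holds, in particular, if each of these smooth functions is pseudoconcave or of finite rank. Then, for every $u\in\bar\alpha$ with all $H_j(u)\le0$, problem (P) has an efficient solution $S^*$ with $F(S^*)\le F(u)$.

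PROOF : Let $u^*$ minimize $\sum_iF_i$ on the compact set
$$C=\{v\in\bar\alpha:F(v)\le F(u),\ H_j(v)\le0\text{ for all }j\}.$$
The function
$$G(v)=\sum_i\big(F_i(v)-F_i(u^*)\big)_+^3+\sum_j\big(H_j(v)\big)_+^3$$
is smooth. Its second derivative is a non-negative combination of the forms $F_i''$, $H_j''$, $F_i'\otimes F_i'$ and $H_j'\otimes H_j'$. Its positive index is therefore bounded.

Since $G(u^*)=0$, Theorem 2.2 gives $S^*\in\alpha$ with $G(S^*)=0$. Then $S^*\in C$, and it too minimizes $\sum_iF_i$ on $C$. A feasible set dominating $S^*$ would belong to $C$ and have a smaller sum. Hence $S^*$ is efficient. ∎

Thus, for smooth pseudolinear data on a section, feasibility alone provides an efficient solution, whose existence is among the hypotheses of the strong duality theorem of [2]. The next theorem shows how far this extends to analytic objectives.

**Theorem 3.2** (*Converse*) — For analytic $F_1,\dots,F_k$, the following statements are equivalent:

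(a) Every $F_i$ is of finite rank.

(b) For all signs $\sigma_i=\pm1$ and every section $\alpha$, the problem of minimizing $[\sigma_1F_1,\dots,\sigma_kF_k]$ over $\alpha$ has an efficient solution.

If the $F_i$ are pseudoconvex, it is enough in (b) to take all $\sigma_i=1$.

PROOF : (a) ⇒ (b) follows from Theorem 3.1.

Conversely, let $J\neq\emptyset$ be the set of indices $i$ for which $F_i$ is not of finite rank. Apply Corollary 2.2 to these functions, obtaining signs $\sigma_i$ $(i\in J)$, a section $\alpha$ and a point $u\in\bar\alpha$. In the pseudoconvex case, Lemma 3.1 forces all these signs to be $1$.

For each $i\notin J$, put $\sigma_i=1$ and adjoin to $\alpha$ the constraints $L_u(S)=L_u(u)$ supplied for $F_i$ by Theorem 2.1(e). We obtain a section $\beta$ with $u\in\bar\beta$, on which
$$\sigma_iF_i(S)>\sigma_iF_i(u)\quad(i\in J),\qquad F_i(S)=F_i(u)\quad(i\notin J).$$
Any $S\in\beta$ is dominated by every member of $\beta$ sufficiently weak\* close to $u$. Such members exist, so there is no efficient solution. ∎

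For quotients of polynomials, the behaviour seen in Example 2.1 cannot occur.

**Theorem 3.3** (*Fractional objectives*) — Let $F=\varphi/\tau$, where $\varphi$ and $\tau$ are polynomials and $\inf_{A^n}\tau>0$. Then $F$ attains its minimum and its maximum on every section if and only if $F=g\circ L$ for some linear $L$ and some continuous $g$ on the range of $L$.

PROOF : Sufficiency follows from Lemma 1.1.

For necessity, Theorem 2.1 and Lemma 2.3 give a point $u_0\in U$ of maximal rank $r<\infty$. Let $w_1,\dots,w_r$ be a basis of a complement $W$ of the radical of $F''(u_0)$. On $(u_0+W)\cap U$, the map $\tau^2F'=\tau\varphi'-\varphi\tau'$ is a polynomial in $r$ variables with coefficients in $L_1$. So the values of $F'$ there lie in a finite dimensional space $Y\subset L_1$.

Let $h\in L_\infty$ annihilate $Y$, and let $u\in U$. On the intersection of $U$ with $u_0+W+\mathbb R(u-u_0)$, consider
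$$p(v)=(F'(v)w_1,\dots,F'(v)w_r),\qquad\psi(v)=F'(v)h.$$
Near $u_0$, the differential of $p$ has rank $r$, while that of $(p,\psi)$ has rank at most $r$. Hence $\psi$ is locally a function of $p$.

The restriction of $p$ to $u_0+W$ is a local diffeomorphism at $u_0$, and $\psi$ vanishes on $(u_0+W)\cap U$. Therefore $\psi=0$ near $u_0$, and by analyticity $\psi(u)=0$.

Let $L$ be defined by a basis of $Y$. We have shown that $F'(u)h=0$ for all $u\in U$ and $h\in\ker L$. Thus $F=g\circ L$ on $K$, and $g$ is continuous because $K$ is compact. ∎

*Example* 3.1 — For a polynomial of degree two, $F''$ is constant. Theorems 2.2 and 2.3 then show that $F$ attains its *minimum* on every section if and only if its positive index is finite.

As an illustration, let $\Omega\subset\mathbb R^d$ be bounded with positive Lebesgue measure, and measure the dispersion of a region by
$$F_p(S)=\int_S\int_S|x-y|^p\,dx\,dy,\qquad p>0.$$
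If $p$ is an even integer, the rank is finite. Otherwise, for $h\in L_\infty$ whose moments of order at most $p$ vanish, the generalized Fourier transform of $|x|^p$ (Wendland [16], Chapter 8) gives
$$F_p''(h,h)=c_{p,d}\int_{\mathbb R^d}|\hat h(\xi)|^2|\xi|^{-d-p}\,d\xi,$$
where $c_{p,d}$ has the sign of $(-1)^{\lceil p/2\rceil}$. Hence $F_p$ attains its minimum on every section exactly when
$$p\in(0,2]\cup[4,6]\cup[8,10]\cup\cdots.$$
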